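\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZLIP}{\mathsf{ZLIP}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\DG}{\mathcal{D}}

\begin{document}
\title{Extracting Persistent Neurons from Random Fixed-Point ReLU Networks Is as Hard as Lattice Isomorphism for $\Z^p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Persistent Neurons and Lattice Isomorphism}
\institute{}
\maketitle

\begin{abstract}
Cryptanalytic extraction treats the weights of a neural network as a key and recovers them through queries. Ito, Miura, and Todo found that hard-label attacks stall at \emph{persistent} neurons, which almost never turn off. Their cross-layer extraction recovers the span of the weights of these neurons, but not the neurons themselves.

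We study the cost of this remaining step for random networks with fixed-point (discrete Gaussian) weights and exact evaluation. Take one hidden layer of $p$ neurons with a common positive bias, bounded inputs, and $p+1$ centered logits. For suitable polynomial input dimensions and weight ranges, polynomially many hard-label queries determine the classifier. Yet its parameters can be recovered in polynomial time \emph{if and only if} the lattice isomorphism problem for $\Z^p$, with polynomially bounded bases, is solvable in polynomial time in the worst case. Even finding one input that turns a neuron off is this hard. The hardness extends to SGD training with bounded norms and Gaussian rounding. It also extends to deep, sufficiently wide networks at Kaiming initialization with unrestricted inputs. Our main tool converts an efficient method for finding a vector weakly aligned with one hidden axis of $\Z^p$ into a method for finding all the axes.
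\end{abstract}

\section{Introduction}

A trained neural network is expensive to produce, so its owner usually exposes only a query interface. Model extraction asks whether this interface gives the parameters away. The question resembles key recovery for a block cipher, with the advantage to the attacker that a ReLU network is piecewise affine. Each neuron creates a bend where it switches on or off, and that bend reveals its weights.

The first cryptanalytic attacks read these bends from the raw outputs~\cite{CJM,CCH24}. Later ones work in the \emph{hard-label setting}, where the oracle returns only the winning class~\cite{CDG,CCH25}. Ito, Miura, and Todo~\cite{IMT} questioned whether such attacks run in polynomial time. Their experiments show that deep networks contain persistent neurons, whose switches become very rare as the depth grows. They proposed \emph{cross-layer extraction}, which recovers the span of the persistent weights and treats these neurons as linear. They argued that separating the neurons requires observing them switch.

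For real weights, a symmetry supports this argument: a change of basis among linear neurons can be undone in the next layer. Stored weights, however, lie on a grid, and most changes of basis leave the grid. Carlini et al.~\cite{CPD} asked whether quantization can remove a similar ambiguity in the last layer of a language model. Ayma, Viz\'ar, and Masinelli~\cite{AVM} used quantization to extract deeper networks, but their attack cannot extract always-active neurons. The recent end-to-end hard-label experiments in~\cite{IMT2} encountered no such neurons.

\subsection{Our Contribution}

We relate persistent neurons to the lattice isomorphism problem for $\Z^p$, abbreviated $\ZLIP$. It asks for the axes of a rotated copy of $\Z^p$, given a bad basis. It is a basis for public-key cryptography~\cite{DvW,BGPS}, and the best algorithms we know of take exponential time~\cite{BGPS,Duc}. Throughout, the given basis has polynomial length, the weights have logarithmically many bits, and the network is evaluated exactly.

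\subsubsection{When Is Hard-Label Extraction Polynomial?}
We consider random networks with one hidden layer of $p$ neurons, a common positive bias, $p+1$ centered logits, and inputs in the unit ball. The input dimension is at least a large constant times $p$. We give an attack that recovers the parameters with polynomially many hard-label queries, however rarely the neurons switch on random inputs (Theorem~\ref{thm:attack}). It takes time $2^{O(p)}$. When the input dimension is a sufficiently large polynomial, its only expensive step is one call to a $\ZLIP$ solver.

Conversely, let the bias be at least $p^{-1/2+\gamma}$ for a fixed $\gamma>0$, with weight vectors of length about one. Then any efficient attack that turns off even one neuron solves $\ZLIP$ in the worst case (Theorem~\ref{thm:shallow}). For these networks, therefore, extraction is polynomial exactly when $\ZLIP$ is (Corollary~\ref{cor:iff}). The hardness survives SGD training on any data, provided that the weight matrices keep bounded norm and are stored by Gaussian rounding (Corollary~\ref{cor:sgd}).

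\subsubsection{Switches in Deep Networks.}
We next consider zero-bias networks at Kaiming normal initialization~\cite{He}, with unrestricted inputs. The input dimension and the width are sufficiently large polynomials in the target depth $\ell$. Almost half of the neurons in layer $\ell$ are then persistent, although each of them can be turned off. We prove that finding such a switch is as hard as $\ZLIP$ in dimension $\ell^{1-\gamma}$, for any fixed $0<\gamma\le1/3$ (Theorem~\ref{thm:deep}). This holds even if the attacker receives raw outputs, the span, and all other weights. Some computational assumption is necessary here, because the span determines these neurons (Proposition~\ref{prop:deep}).

\subsubsection{Techniques and Earlier Work.}
The query hardness result of Chen et al.~\cite{CGKM} uses weights constructed to compute a pseudorandom function. Daniely and Vardi~\cite{DV} prove hardness for random weights, but choose the input distribution adversarially and allow no queries. In our results the weights are random and the attacker chooses the inputs.

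We plant a lattice instance by Gaussian sampling, as in~\cite{DvW,BGPS}. The attacker's answers then inherit the symmetries of $\Z^p$. This idea is due to Jiang et al.~\cite{JWL}, who applied it to oracles that return automorphisms or shortest characteristic vectors. Learning hidden axes from moments is familiar from Nguyen and Regev~\cite{NR}. Our attacker, however, returns vectors from an unknown distribution, whose fourth moments may reveal nothing. The new ingredient is a spectral gap showing that \emph{every} nonzero invariant harmonic polynomial of degree between $2$ and $p/4$ reveals the axes (Theorem~\ref{thm:core}). In the other direction, our passage from a span to an integer lattice follows Nguyen and Stern~\cite{NS}.

\section{Preliminaries}

For vectors, $\|\cdot\|$ is the Euclidean norm, and for matrices it is the operator norm. The letters $c,C$ denote positive constants that may change between occurrences. The main size parameter, $p$ or $\ell$, is always sufficiently large.

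\begin{definition}[Discrete Gaussian and Gaussian rounding]
The distribution $\DG_{s,\mu}$ gives $z\in\Z$ probability proportional to $e^{-(z-\mu)^2/(2s^2)}$. We write $\DG_s=\DG_{s,0}$. The \emph{Gaussian rounding} of a real matrix $M$ has independent entries with laws $\DG_{s,M_{ij}}$.
\end{definition}

\begin{definition}[Lattice isomorphism for $\Z^p$]
An instance of $\ZLIP(p,D)$ is a matrix $Q=U^\top U$ with $U\in\mathrm{GL}_p(\Z)$ and all $Q_{ii}\le D$. The task is to find an integer $p\times p$ matrix $U'$ with $U'^\top U'=Q$. An algorithm \emph{solves} the problem if it succeeds on every instance with probability at least $2/3$.
\end{definition}

The solutions are the matrices $SU$, where $S$ is a signed permutation matrix. We put $D(p,s)=s^2/\ln(2p+4)$ and use the following standard facts, with $s$ large.

\begin{description}
\item[(F1)] If $z\sim\DG_s$, then $\E e^{\lambda z}\le e^{\lambda^2s^2/2}$ and $|\E z^2-s^2|\le e^{-cs^2}$. Each integer has mass at most $1/s$, and each residue class modulo $q$ has mass at most $1/q+1/s$. The total variation distance from $\DG_s$ to a $\mathcal N(0,s^2)$ variable rounded to the nearest integer is $O(1/s)$.
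\item[(F2)] Let $G$ be an $a\times b$ matrix with independent $\DG_s$ entries, where $a\le b$. Then $\|G\|\le Cs\sqrt b$ except with probability $2e^{-b}$. Also, $\|GG^\top/(b\,\E z^2)-I\|\le C\sqrt{a/b}$ except with probability $2e^{-a}$~\cite[Ch.~4]{Ver}.
\item[(F3)] Let the columns of an invertible $R\in\R^{p\times p}$ have squared length at most $D(p,s)$, and let $m\in\R^p$. One can sample $y\in\Z^p$ with probability proportional to $e^{-\|Ry-m\|^2/(2s^2)}$ in polynomial time~\cite[Lemma~2.3]{BLP}.
\item[(F4)] Given the Gram matrix of generators of a rank-$p$ lattice, each of length at most $b$, one can compute in polynomial time a basis whose vectors have length at most $b\sqrt p$~\cite[Lemma~7.1]{MG}.
\item[(F5)] In a rank-$p$ lattice, one can find $p$ independent vectors whose maximum length is smallest, in time $2^{O(p)}$ times a polynomial in the input size~\cite{MV}.
\end{description}

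Square roots, eigenvectors and Gaussian samples are computed with exponentially small error. We suppress this error below.

\subsubsection{Adversarial Capabilities and Objectives.}
The attacker knows the architecture and the weight distribution, and makes adaptive rational queries. A hard-label oracle returns the index of the largest logit, breaking ties by the smallest index. Our attack needs only this oracle, while our hardness results allow the logits themselves. \emph{Extraction} means recovering the hidden weight vectors up to order and positive scale, together with an output layer that gives the same labels. A \emph{switching input} is one on which some neuron under study has a negative pre-activation. We count an input returned by the attacker as its last query.

\section{Cross-Layer Extraction and What It Leaves Hidden}\label{sec:cross}

Let $p$ persistent neurons have incoming weights $w_j$ and outgoing weights $a_j$. While they are active, they pass the activation of the previous layer to the next layer through the matrix $\sum_j a_jw_j^\top$. Cross-layer extraction~\cite{IMT} obtains rows of this matrix, up to scale, from the switches of neurons in the next layer. Enough independent rows give the span of the $w_j$.

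Let $X$ be the matrix with rows $(w_j^\top,a_j^\top)$. We call it the \emph{block} of these neurons. Its Gram matrix $X^\top X$ contains both $\sum_j a_jw_j^\top$ and $\sum_j w_jw_j^\top$. It thus determines the span and the linear action of the neurons. In our hardness proofs the attacker may know all of $X^\top X$. We ask it only for a direction to which one neuron responds much more strongly than the average neuron.

\begin{definition}[Isolation]
For $X\in\R^{p\times N}$, a vector $v$ \emph{isolates a row at level $\tau$} if $Xv\ne0$ and $\|Xv\|_\infty\ge\tau\|Xv\|/\sqrt p$.
\end{definition}

If $X$ has independent real centered Gaussian entries of equal variance, then the direction of $Xv$ is uniform given $X^\top X$. No attacker can then succeed with probability above $2pe^{-\tau^2/2}$. Section~\ref{sec:attack} shows that this bound fails for integer entries. The next section shows that an efficient attacker still obeys a bound of the same form, unless it can solve $\ZLIP$.

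\section{Switching a Persistent Neuron Is as Hard as $\ZLIP$}

\subsection{Hardness of Isolating One Neuron}

\begin{theorem}[Isolation reveals the lattice]\label{thm:core}
Let $M\in\R^{p\times N}$ be an efficiently samplable random matrix such that $OM$ has the law of $M$ for every orthogonal $O$. Let $X$ be its Gaussian rounding with parameter $s$, and let $1\le k\le p/8$ be an integer. Suppose that an algorithm $\mathcal A$, given $X^\top X$, isolates a row at level $\tau$ with probability greater than
\[
2p\,(k/\tau^2)^k .
\]
Then for $1\le D\le D(p,s)$, one can solve $\ZLIP(p,D)$ with $Dp^{4k+O(1)}$ runs of $\mathcal A$. The additional time is $p^{O(k)}$ times a polynomial in $N$, $D$ and $\log s$.
\end{theorem}

We comment on the assumptions before the proof. The choice $M=0$ gives independent $\DG_s$ entries; general $M$ is needed only for trained networks. If $\tau=p^\gamma$ and the success probability is inverse polynomial, a constant $k$ suffices. The choice $k=\lfloor\tau^2/e\rfloor$, when allowed, gives a threshold of at most $2pe^{-k}$. This matches the bound for real weights up to the constant in the exponent.

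\begin{proof}
Let $Q=U^\top U$ be the instance. Compute a real matrix $R$ with $R^\top R=Q$. The unknown matrix $O=UR^{-1}$ is orthogonal, and we will recover its rows.

\paragraph{(1) Planting the instance.}
Sample $M$. For each column $m_i$, use (F3) to sample $y_i\in\Z^p$, and collect these columns in $Y$. We have $\|Ry-m_i\|=\|Uy-Om_i\|$, and $U$ permutes $\Z^p$. Hence $X=UY$ is the Gaussian rounding of $OM$ and has the required law.

Although we do not know $X$, we can compute $X^\top X=Y^\top QY$. Run $\mathcal A$ on it to obtain $v$. Let $u=Xv/\|Xv\|$, or a uniform unit vector if $Xv=0$. Since $RYv=O^\top Xv$, each run gives us an independent sample of $O^\top u$.

For a signed permutation $S$, the matrix $SX$ has the same law as $X$ and the same Gram matrix. The law of $u$ is therefore invariant under signed permutations.

\paragraph{(2) A harmonic moment is large.}
Equip the polynomials in $x_1,\dots,x_p$ with the Fischer inner product. Distinct monomials are orthogonal in it, and $\|x^\alpha\|^2=\alpha_1!\cdots\alpha_p!$. This product is rotation invariant, and multiplication by $x_i$ is adjoint to $\partial_i$. Every homogeneous polynomial $\psi$ of degree $2k$ has an orthogonal decomposition
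\[
\psi=\sum_{i=0}^{k}\|x\|^{2k-2i}\psi_{2i},
\]
where $\psi_d$ is harmonic and homogeneous of degree $d$~\cite[Ch.~IV]{SW}. The constant $\psi_0$ is the mean of $\psi$ on the unit sphere. Multiplication by $\|x\|^2$ does not decrease norms, because $\Delta(\|x\|^2h)=(2p+4\deg h)h+\|x\|^2\Delta h$ for homogeneous $h$. Thus $\|\psi_d\|\le\|\psi\|$.

Let $F_d$ be the orthogonal projection of $\E\langle u,x\rangle^d/d!$ onto the harmonic polynomials of degree $d$. It is invariant under signed permutations, and $\langle F_d,h\rangle=\E h(u)$ for every harmonic $h$ of that degree.

Take $\psi=\sum_jx_j^{2k}$. Its mean on the sphere is at most $p(2k-1)!!/p^k\le p(k/p)^k$. The hypothesis gives $\E\psi(u)>2p(k/p)^k$. Therefore
\[
p^{1-k}\le\E\psi(u)-\psi_0=\sum_{i=1}^k\langle F_{2i},\psi_{2i}\rangle
\le\sqrt{p\,(2k)!}\,\sum_{i=1}^k\|F_{2i}\|.
\]
It follows that $\|F_d\|\ge p^{-2k-1}$ for some even $d$ with $2\le d\le2k\le p/4$.

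\paragraph{(3) The spectral gap.}
Let $F=F_d/\|F_d\|$. On symmetric matrices, with the Frobenius inner product, define the quadratic form
\[
\Phi_F(Z)=\Bigl\|\sum_{i,j}Z_{ij}\,x_i\partial_jF\Bigr\|^2 .
\]
We claim that, among traceless symmetric matrices, its top eigenspace consists of the diagonal ones, with a gap of at least $1/p$.

Euler's identity gives $\sum_j\|\partial_jF\|^2=d$. Using adjointness and $\Delta F=0$, we obtain
\begin{align*}
\sum_{i,j}\|x_i\partial_jF\|^2&=\sum_j\Bigl\langle\partial_jF,\sum_i\partial_i(x_i\partial_jF)\Bigr\rangle=d(p+d-1),\\
\sum_{i,j}\langle x_i\partial_jF,x_j\partial_iF\rangle&=\sum_j\langle\partial_jF,\ \partial_jF+x_j\Delta F\rangle=d.
\end{align*}
The trace of $\Phi_F$ is half the sum of these quantities, namely $d(p+d)/2$.

The form is invariant under conjugation by signed permutations. Let $E_{ij}$ denote the matrix units. Sign changes show that each $E_{ij}+E_{ji}$ with $i<j$ is an eigenvector. Permutations show that these share one eigenvalue $\lambda_{\rm off}$. The form is nonnegative, so
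\[
\lambda_{\rm off}\le\frac{d(p+d)}{p(p-1)}.
\]
Permutation invariance also gives one eigenvalue $\lambda_{\rm diag}$ on the traceless diagonal matrices. The identity matrix has eigenvalue $d^2/p$.

Every monomial $x^\alpha$ of $F$ has only even exponents, so $\sum_i\alpha_i^2\ge2d$. The trace of $\Phi_F$ on diagonal matrices is thus $\sum_i\|x_i\partial_iF\|^2\ge2d$. Consequently,
\[
\lambda_{\rm diag}-\lambda_{\rm off}\ge\frac{2d-d^2/p}{p-1}-\frac{d(p+d)}{p(p-1)}
=\frac{d(p-2d)}{p(p-1)}\ge\frac1p .
\]

\paragraph{(4) Recovering the axes.}
Our samples of $O^\top u$ estimate the polynomial $F_d(Ox)$. The top eigenspace of its form is $\{O^\top\Lambda O:\Lambda\text{ traceless diagonal}\}$. Project a standard Gaussian element of the space of symmetric matrices onto this eigenspace. The eigenvalues of the result are independent standard Gaussians minus their mean. They are $p^{-3}$-separated with probability at least $1-1/p$. The eigenvectors are then the rows of $O$, up to order and sign.

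It remains to control the sampling error. Each sampled polynomial has norm at most one, so the average of $m$ samples has mean squared error at most $1/m$. Diagonalizing $Z$ shows that $\sum Z_{ij}x_i\partial_j$ has operator norm at most $d\|Z\|$ in degree $d$. A relative error $\delta$ in the polynomial therefore changes the normalized form by $O(d^2\delta)$. Apply the Davis--Kahan theorem~\cite[Ch.~4]{Ver} to the two gaps, $1/p$ and $p^{-3}$. With probability $1-o(1)$, the error in each row of $O$ is at most $p^{O(1)}\delta$.

Taking $m=Dp^{4k+O(1)}$ makes this error less than $1/(2\sqrt D)$, with overall probability at least $2/3$. The columns of $R$ have length at most $\sqrt D$. Multiplying the estimated rows by $R$ and rounding thus gives $U=OR$, up to a signed permutation. We try each even $d\le2k$ and check the result against $Q$. \qed
\end{proof}

\subsection{Networks with One Hidden Layer}

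\begin{definition}[Random persistent network]\label{def:net}
Let $s\ge p^2$ be an integer and $n\ge C_0p$ a square, both polynomially bounded in $p$, where $C_0$ is a large constant. Let $\beta\in(0,1/4]$ be a public rational of polynomial bit length. Draw $B\in\Z^{p\times n}$ and $A\in\Z^{(p+1)\times p}$ with independent $\DG_s$ entries, and put $W=B/(s\sqrt n)$. The network is
\begin{equation}\label{eq:net}
f(x)=A\bigl(\relu(Wx+\beta\mathbf 1)-\beta\mathbf 1\bigr),\qquad\|x\|\le1 .
\end{equation}
\end{definition}

The output bias centers the logits so that $f(0)=0$. By (F2), the singular values of $W$ lie in $[0.9,1.1]$ except with probability $2e^{-p}$. In that case each neuron turns off at the unit vector opposite to its weight. On a uniform unit input, it turns off with probability at most $e^{-\beta^2n/3}$.

\begin{theorem}[Hardness with one hidden layer]\label{thm:shallow}
Let $0<b\le\beta$ and $1\le k\le p/8$. Consider an attack on the network of Definition~\ref{def:net} that runs in time $T$ and makes $q$ queries. Suppose that some query satisfies $\|Wx\|_\infty\ge b$ with probability greater than
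\[
2e^{-p}+2pq\Bigl(\frac{2k}{b^2p}\Bigr)^k .
\]
Then $\ZLIP(p,D(p,s))$ can be solved in time $Tp^{O(k)}$.
\end{theorem}

\begin{proof}
The block $X=[B\mid A^\top]$ has independent $\DG_s$ entries, and $X^\top X$ contains $AB$. Given this Gram matrix, run the attack and answer each query $x$ with $AWx$. Choose one of its queries uniformly and return $(x,0)$.

All answers before the first query with $\|Wx\|_\infty\ge b$ are correct. If $\|W\|\le1.1$, that query isolates a row at level $\tau=b\sqrt{p/2}$. We select it with probability $1/q$. Now apply Theorem~\ref{thm:core} with $M=0$. \qed
\end{proof}

\subsubsection{Discussion on Theorem~\ref{thm:shallow}.}
Let $\beta\ge b=p^{-1/2+\gamma}$ for a fixed $\gamma>0$. With constant $k$, the theorem covers every polynomial-time attack that has inverse polynomial success probability at any of three tasks:
\begin{itemize}
\item extracting the network;
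\item finding a switching input;
\item finding a unit vector whose inner product with some row of $W$ is at least $b$.
\end{itemize}
The exponent $-1/2$ cannot be lowered, since a random unit vector in the span already has inner products of order $p^{-1/2}$.

Larger $k$ gives a trade-off between time and queries. Suppose that $\ZLIP(p,D(p,s))$ requires time $2^{\alpha p}$, and let $6\le\beta^2p\le\alpha'p/\log p$ for a small enough $\alpha'>0$. Take $b=\beta$ and $k=\lfloor\beta^2p/6\rfloor$. An attack that finds a switch with probability $1/2$ must then use more than $2^{\alpha p/2}$ time or at least $e^k/(8p)$ queries. Both exponents have the right order. Theorem~\ref{thm:attack} uses time $2^{O(p)}$ and polynomially many queries, while a random unit vector in the span is a switching input with probability $e^{-O(\beta^2p)}$.

\subsubsection{Trained Networks.}
Now start \eqref{eq:net} from real matrices $W,A$, each with i.i.d.\ centered Gaussian entries. Keep $\beta$ fixed and run SGD with polynomially many example evaluations. The data are arbitrary fixed points in the unit ball, and the loss is any differentiable function of the logits. Store the result on any grid, using Gaussian rounding with a polynomially bounded parameter $s$ in grid units.

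Fix a constant $\rho$. By \emph{linear training} we mean the same procedure for the map $x\mapsto AWx$, halted if $\|W\|$ or $\|A\|$ exceeds $\rho$. We assume that its outcome can be sampled efficiently.

\begin{corollary}\label{cor:sgd}
Let $\beta\ge p^{-1/2+\gamma}$ for a fixed $\gamma>0$. Suppose that the following hold together with inverse polynomial probability: $\|W\|,\|A\|\le\rho$ during training and after storage, and a polynomial-time attack finds a switching input of the stored network. Then $\ZLIP(p,D(p,s))$ can be solved in polynomial time.
\end{corollary}

\begin{proof}
For orthogonal $O$, the map $(W,A)\mapsto(OW,AO^\top)$ preserves the initial law and the halting rule. It also commutes with each step of linear training. The block therefore has a rotation-invariant law at every step.

In particular, $Wx$ has a uniform direction for each training example $x$, unless it is zero. The probability that $\|W\|\le\rho$ and some coordinate of $Wx$ is below $-\beta$ is at most $pe^{-\beta^2p/(2\rho^2)}$. Actual and linear training agree until such a coordinate appears. Hence the event in the statement also has inverse polynomial probability under linear training. Repeat the proof of Theorem~\ref{thm:shallow}, with $M$ the linearly trained block in grid units and $\tau=\beta\sqrt p/\rho$. \qed
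\end{proof}

\subsection{Deep Networks with Unrestricted Inputs}\label{sec:deep}

Consider a fully connected ReLU network with input dimension $d_0$, hidden width $n$, zero biases, and independent $\DG_s$ weights. Up to a positive scale in each layer, this is Kaiming normal initialization on a grid. We study hidden layer $\ell$ and assume
\begin{equation}\label{eq:regime}
d_0\ge\ell^3,\qquad n\ge d_0\ell^8,\qquad s\ge n^4,
\end{equation}
with $s$ and the size of the network polynomially bounded in $\ell$.

Let $z(x)$ be the activation of layer $\ell-1$. Put $\hat z(x)=z(x)/\|z(x)\|$, with $\hat z(x)=0$ if $z(x)=0$, and let $\hat z_0=\hat z(e_1)$. For an integer $r$ with $\ell^{2/3}\le r\le\ell$, define the following set of neurons in layer $\ell$:
\[
\mathcal P=\{j:\langle w_j,\hat z_0\rangle\ge s/r\}.
\]
The attacker's \emph{view} consists of $\mathcal P$, the Gram matrix of its block, and every weight outside that block. The attacker may also query the logits anywhere in $\R^{d_0}$.

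\begin{theorem}[Hardness in deep networks]\label{thm:deep}
Under \eqref{eq:regime} and the assumptions above, the following hold.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, we have $n/2-n/r\le|\mathcal P|\le n/2-n/(4r)$. Moreover, every neuron in $\mathcal P$ has a switching input, but is inactive on a standard Gaussian input with probability at most $n^2e^{-\ell^2/(200r^2)}$.
\item[(b)] There is a constant $C_1$ with the following property for all $1\le k\le r/8$. Suppose that an attack with the view, time $T$ and $q$ queries finds a switching input for some neuron in $\mathcal P$ with probability greater than $qn^2(C_1kr^2/\ell^2)^k$. Then $\ZLIP(r,D(r,s))$ can be solved in time $T\ell^{O(k)}$.
\end{enumerate}
\end{theorem}

For $r=\lceil\ell^{1-\gamma}\rceil$ with fixed $0<\gamma\le1/3$, a constant $k$ again covers any polynomial-time attack with inverse polynomial success probability. The proof needs a uniform form of the known contraction of angles with depth~\cite{HDR}. We obtain it by counting linear pieces, in the style of~\cite{HV}.

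\begin{lemma}\label{lem:angle}
Except with probability $e^{-\ell^3}$, all nonzero $x,x'$ satisfy $z(x)\ne0$ and $\|\hat z(x)-\hat z(x')\|\le10/\ell$. If the cosine between $x$ and $x'$ is at most $1/2$, this distance is also at least $9/\ell$.
\end{lemma}

\begin{proof}
Let $\kappa(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$. This function is increasing and $1$-Lipschitz. For unit vectors $y,y'$ and a standard Gaussian vector $g$, we have $2\E[\relu\langle g,y\rangle\,\relu\langle g,y'\rangle]=\kappa(\langle y,y'\rangle)$~\cite{CS}.

Write a layer with weight matrix $V$ as $\Psi(y)=\sqrt{2/n}\,\relu(Vy/s)$, and put $\eta=\ell^{-3}/\log\ell$. By (F1) and Cauchy--Schwarz, a row of $V/s$ can be coupled to $g$ with mean squared distance $O(n/\sqrt s)=O(1/n)$. The expectation of $\langle\Psi(y),\Psi(y')\rangle$ is therefore $\kappa(\langle y,y'\rangle)+O(n^{-1/2})$. Bernstein's inequality gives
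\begin{equation}\label{eq:kernel}
|\langle\Psi(y),\Psi(y')\rangle-\kappa(\langle y,y'\rangle)|\le\eta
\end{equation}
except with probability $2e^{-c\eta^2n}$.

Each layer cuts a linear piece into at most $(n+1)^{d_0}$ pieces. Given the earlier layers, the inputs to this layer thus lie in at most $(n+1)^{d_0\ell}$ subspaces of dimension at most $d_0$. Their unit spheres have $\eta$-nets of total size $e^{O(d_0\ell\log n)}$. Since $\eta^2n\ge d_0\ell^2/\log^2\ell$, a union bound gives \eqref{eq:kernel} for all pairs of net points. By (F2), $\Psi$ is $C$-Lipschitz, so the bound extends to all pairs with $C\eta$ in place of $\eta$. The total failure probability over the layers is at most $e^{-\ell^3}$.

Taking $y=y'$ shows that no activation vector vanishes. Each layer then maps a cosine $t$ to $\kappa(t)+O(\eta)$. After $\ell-1$ layers, the cosine differs from the corresponding iterate of $\kappa$ by $O(\ell\eta)=o(\ell^{-2})$.

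In terms of angles, $\kappa$ strictly decreases each positive $\theta$, and maps it to $\theta-\theta^2/(3\pi)+O(\theta^3)$. From any fixed positive angle, the $i$th iterate is therefore $(3\pi+o(1))/i$. Apply this to $\pi/3$ and $\pi$, and use monotonicity and $9<3\pi<10$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:deep}]
We first establish (a), and then place a small block at a random position inside $\mathcal P$.

\paragraph{(1) Proof of (a).}
Fix earlier layers that satisfy Lemma~\ref{lem:angle}. By (F1), each neuron belongs to $\mathcal P$ independently with probability $1/2-(1+o(1))/(\sqrt{2\pi}\,r)$. Hoeffding's inequality gives the bounds on $|\mathcal P|$ except with probability $e^{-\ell^3}$.

If $j\in\mathcal P$ is inactive at $x\ne0$, then $\langle w_j,\hat z(x)-\hat z_0\rangle\le-s/r$. For fixed $x$, this inequality has probability at most $e^{-\ell^2/(200r^2)}$ over $w_j$. Average over Gaussian $x$, sum over $j$, and apply Markov's inequality. This proves the persistence bound with probability $1-1/n$.

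There are $e^{cd_0}$ unit inputs with pairwise cosines at most $1/2$. Their normalized images are $9/\ell$-separated. For a standard Gaussian $g$, Sudakov's inequality~\cite[Ch.~7]{Ver} shows that the maximum of $-\langle g,\hat z(x)\rangle$ over these inputs has mean at least $c\sqrt{d_0}/\ell\ge c\sqrt\ell$. The maximum is $1$-Lipschitz in $g$, so it exceeds $1$ except with probability $e^{-c\ell}$. By (F1), all $w_j$ can be coupled to rounded vectors $sg_j$, except with probability $O(n^2/s)$. Rounding changes each $\langle w_j,\hat z(x)\rangle/s$ by at most $\sqrt n/s$. Hence every neuron has a switching input with probability $1-o(1)$.

\paragraph{(2) A switch isolates a row of a random block.}
Simulate the oracle from the view, treating the neurons in $\mathcal P$ as linear, and return a uniformly chosen query $x$. This gives an attack without queries that succeeds with probability $\varepsilon>n^2(C_1kr^2/\ell^2)^k$.

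Call the network \emph{good} if it satisfies Lemma~\ref{lem:angle} and the bounds on $|\mathcal P|$, and if the matrix of layer $\ell$ has norm at most $Cs\sqrt n$. It fails to be good with probability at most $3e^{-\ell^3}\le\varepsilon/2$.

Condition on a good network and an output $x$ that switches $j^*\in\mathcal P$. For $v=\hat z(x)-\hat z_0$, we have
\[
|\langle w_{j^*},v\rangle|\ge s/r,\qquad\sum_{j=1}^n\langle w_j,v\rangle^2\le Cs^2n/\ell^2 .
\]
Choose a uniform tuple $J=(j_1,\dots,j_r)$ of distinct neurons. The probability that $j_1=j^*$ and $J\subseteq\mathcal P$ is at least
\[
\frac1n\Bigl(\frac{|\mathcal P|-r}{n}\Bigr)^{r-1}\ge\frac1n\Bigl(\frac12-\frac3{2r}\Bigr)^{r-1}\ge\frac{c\,2^{-r}}n .
\]
Given this event, Markov's inequality yields $\sum_{i\ge2}\langle w_{j_i},v\rangle^2\le Cs^2r/\ell^2$ with probability at least $1/2$. Then $(v,0)$ isolates a row of the block of $J$ at a level whose square is at least
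\[
\frac{r}{1+Cr^3/\ell^2}\ge\frac{\ell^2}{C_1r^2}=:\tau^2 .
\]
Here we used $r^3\ge\ell^2$ and chose $C_1\ge1$ large enough. Let $\mathcal E$ be the event that $J\subseteq\mathcal P$ and this isolation occurs. We have shown that $\Pr[\mathcal E]\ge c\,2^{-r}\varepsilon/n$.

\paragraph{(3) Removing the factor $2^{-r}$.}
Suppose that we receive $X^\top X$ for an $r$-row block $X$ with independent $\DG_s$ entries. Choose $J$ and sample all weights outside its block. Build a view by declaring that $J\subseteq\mathcal P$, and by adding $X^\top X$ to the Gram matrix of the other members of $\mathcal P$. Run the attack and return $(v,0)$.

For a diagonal sign matrix $S$, let $\mathcal E_S$ be the event $\mathcal E$ for the network whose block at $J$ is $SX$. Each $\mathcal E_S$ has probability $\Pr[\mathcal E]$. On $\mathcal E_S$, the view we built is the true view of that network, so our output isolates a row of $X$. These $2^r$ events are disjoint, because $J\subseteq\mathcal P$ fixes the sign of each row. Our success probability is therefore at least $c\varepsilon/n>2r(k/\tau^2)^k$. Theorem~\ref{thm:core} in dimension $r$ completes the proof. \qed
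\end{proof}

\section{Lattice Extraction for Persistent Neurons}\label{sec:attack}

We now prove the converse for one hidden layer. The attack finds every weight vector up to sign before it observes any switch.

\begin{theorem}[Extraction with polynomially many queries]\label{thm:attack}
With probability $1-o(1)$, the network of Definition~\ref{def:net} can be extracted using polynomially many hard-label queries and time $2^{O(p)}$. If $n\ge Cs^4p^3$ for a large enough constant $C$, polynomial time and one call to a solver for $\ZLIP(p,2s^2p^2)$ suffice.
\end{theorem}

We use the following properties, which hold with probability $1-o(1)$.
\begin{itemize}
\item The singular values of $W$ lie in $[0.9,1.1]$, and both bounds of (F2) hold for $B$.
\item The entries of $A$ and $B$ have absolute value at most $s\log p$, and the columns of $B$ have squared length at most $2s^2p$.
\item The rows of $A$ satisfy $\langle A_i,A_{i'}\rangle=s^2p(\delta_{ii'}+o(1))$, uniformly in $i,i'$.
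\item The rows of $A$ are affinely independent.
\end{itemize}
The middle two follow from (F1) and Bernstein's inequality. The last fails with probability at most $p/s$, by the Schwartz--Zippel bound for the determinant of the row differences. The next three subsections prove the theorem.

\subsection{Recovering the Span}

On inputs of length at most $\beta/2$, the label is the index of the largest coordinate of $ABx$. By rescaling queries, we can access this linear classifier on all of $\R^n$.

\begin{lemma}\label{lem:linear}
Let $h_1,\dots,h_K\in\Z^n$ be affinely independent, with entries bounded by a known $H$. Queries to $x\mapsto\arg\max_i\langle h_i,x\rangle$ give all $h_i-h_1$, up to one common positive factor, in time polynomial in $n$ and $\log H$.
\end{lemma}

\begin{proof}
Let $\xi=(\delta,\delta^2,\dots,\delta^n)$, where $\delta>0$ is a sufficiently small rational of polynomial bit length. No two classes tie at $\xi$. Starting from its label, we grow a tree on a set $\mathcal T$ of classes. For each edge, we know the difference of its endpoints' vectors up to a positive factor, and store it as a primitive integer vector.

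Compute an integer basis of the subspace on which all classes in $\mathcal T$ tie. Its bit length is polynomial and independent of $\delta$. If a class is missing from $\mathcal T$, affine independence gives a basis vector or its negative, say $x$, at which that class beats $\mathcal T$ by at least $1$. The label of $x+\xi$ then lies outside $\mathcal T$. We find a vector with this last property by trying all candidates.

Bisect the segment $\{tx+\xi:0\le t\le1\}$, keeping a label $i\in\mathcal T$ at the lower end and a label $i'\notin\mathcal T$ at the upper end. For $\nu=h_{i'}-h_i$, we have $\langle\nu,x\rangle>0$, and the interval contains
\[
t^*=-\sum_{m=1}^n\frac{\nu_m}{\langle\nu,x\rangle}\,\delta^m .
\]
This rational has polynomial bit length, so continued fractions recover it after polynomially many steps. The numerators and denominators of its coefficients are bounded independently of $\delta$. For small $\delta$, continued fractions therefore recover the coefficients one after another. This gives a positive multiple of $\nu$, and we add the edge $ii'$.

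It remains to compare the unknown factors $\lambda,\lambda'$ of two edges $ii'$ and $ii''$. They are positive integers at most $2H$. Orient all edges away from $i$. The stored vectors are independent, so we can choose $x$ whose inner products with them are $t>0$ on $ii'$, $1$ on $ii''$, and $-1$ on all other edges. The label is $i'$ if $\lambda t>\lambda'$, and $i''$ if $\lambda t<\lambda'$. Bisection finds $\lambda'/\lambda$. The tree is connected, so these ratios determine all factors up to a common one. \qed
\end{proof}

The rows of $AB$ are affinely independent, and their differences span the row space of $B$. Lemma~\ref{lem:linear} thus gives this space exactly.

\subsection{Recovering the Signatures}

We next recover the rows of $B$ up to order and sign. The following lemma allows some conditioning, so that we can also use it for deep networks.

\begin{lemma}\label{lem:primitive}
Let $p\le n/2-\sqrt n$ and $p^2\le s\le n^{O(1)}$. Let $B\in\Z^{p\times n}$ have independent rows, each with probability mass function at most three times that of $\DG_s^n$. With probability $1-o(1)$, $B$ has rank $p$ modulo every prime. Equivalently, its columns generate $\Z^p$, and its rows form a basis of the integer vectors in their span.
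\end{lemma}

\begin{proof}
All entries are at most $sn$ in absolute value with probability $1-o(1)$, and we count only failures on this event. Suppose that the first $i-1$ rows are independent modulo every prime. By Cramer's rule, they are orthogonal to a nonzero integer vector $\phi$ supported on the first $i$ coordinates, with $\log\|\phi\|=O(n\log n)$.

Let $w\sim\DG_s^n$. We have $\langle\phi,w\rangle=0$ with probability at most $1/s$. Otherwise, fix the first $i$ coordinates of $w$. If $w$ lies in the span of the earlier rows modulo a prime, that prime divides $\langle\phi,w\rangle$. There are $O(n\log n)$ such primes. For each one, the last $n-i$ coordinates must lie in a subspace of dimension at most $i-1$. By (F1), this has probability at most $(2/3)^{n-2i+1}$.

The actual law of the row increases these bounds by at most a factor of three. Summing over $i$ gives $3p\bigl(1/s+O(n\log n)(2/3)^{2\sqrt n}\bigr)=o(1)$. The equivalence follows from the Smith normal form. \qed
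\end{proof}

\subsubsection{Using Lattice Reduction.}
Compute the lattice of integer vectors in the row space. By Lemma~\ref{lem:primitive}, it is $\{a^\top B:a\in\Z^p\}$. The rows of $B$ have length at most $1.1s\sqrt n$. Every nonzero lattice vector other than a row or its negative has length at least $0.9\sqrt2\,s\sqrt n>1.2s\sqrt n$. Hence (F5) returns the rows up to order and sign, in time $2^{O(p)}$.

\subsubsection{Using a $\ZLIP$ Solver.}
Suppose that $n\ge Cs^4p^3$. Compute the orthogonal projector $\Pi=B^\top(BB^\top)^{-1}B$ onto the row space. For columns $b_i,b_{i'}$ of $B$, (F1) and (F2) give
\[
|ns^2\Pi_{ii'}-\langle b_i,b_{i'}\rangle|=O\bigl(s^2p\sqrt{p/n}\bigr)<\tfrac12 .
\]
Rounding therefore reveals $G=B^\top B$ exactly. The columns of $B$ generate $\Z^p$. By (F4), we can compute a matrix $V$ such that $U=BV$ is unimodular, with columns of squared length at most $2s^2p^2$. Submit $Q=V^\top GV=U^\top U$ to the solver. It returns $U'=SU$ for a signed permutation $S$, and we compute $(U')^{-\top}V^\top G=SB$.

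\subsection{Recovering the Signs}

After relabeling the neurons, we know $W'=SW$ for an unknown diagonal sign matrix $S$. Let $\bar A$ be $A$ with its mean row subtracted. Lemma~\ref{lem:linear} and linear algebra give $A'=\lambda\bar AS$ for some $\lambda>0$. Let $g(u)$ be the index of the largest coordinate of $A'u$, with the oracle's rule for ties.

Fix a neuron $j$. Column $j$ of $A'$ is not constant, by affine independence. Choose a class $i$ that does not minimize this column. Take row $i$ of $A'$, set its $j$th entry to zero, and scale it by a positive rational to a vector $v$ with $\beta/2\le\|v\|\le\beta$.

Centering and deleting one coordinate change the inner products of the rows of $A$ by $o(s^2p)$. Hence coordinate $i'$ of $A'(-\beta e_j+v)$ equals $\lambda s\sqrt p\,\|v\|(\delta_{ii'}+o(1))$, and $g(-\beta e_j+v)=i$. On the other hand, distinct entries of column $j$ differ by at least $\lambda$. For some $m=O(\log(sp))$, the class $g(-\beta e_j+2^{-m}v)$ therefore minimizes that column and differs from $i$. By repeated halving, and without queries, we find $v'$ among the vectors $v,v/2,v/4,\dots$ such that
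\[
g(-\beta e_j+v')\ne g(-\beta e_j+v'/2).
\]

Query the shortest $x$ with $W'x=-2\beta e_j+v'$. Its length is at most $\sqrt5\,\beta/0.9<1$. No neuron other than $j$ is clipped at this input. If $S_{jj}=1$, neuron $j$ is clipped and the label is $g(-\beta e_j+v')$. If $S_{jj}=-1$, it is not, and the label is $g(-2\beta e_j+v')=g(-\beta e_j+v'/2)$.

One query per neuron thus determines $S$. We obtain $W$ and the output layer $\lambda\bar A$, which gives the same label as $A$ on every input. This proves Theorem~\ref{thm:attack}. \qed

\begin{corollary}[Equivalence]\label{cor:iff}
Fix $\gamma>0$ and an efficiently computable rational bias with $p^{-1/2+\gamma}\le\beta\le1/4$. The following are equivalent for randomized algorithms.
\begin{enumerate}
\item[(i)] For each integer $a\ge2$, the network of Definition~\ref{def:net} with $s=p^a$ and $n=p^{4a+4}$ can be extracted from hard labels in polynomial time, with probability at least $1/2$.
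\item[(ii)] For each constant $a$, $\ZLIP(p,p^a)$ can be solved in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:attack} shows that (ii) implies (i). For the converse, a recovered weight vector gives a query with $\|Wx\|_\infty\ge\beta$. Apply Theorem~\ref{thm:shallow} with $b=\beta$ and a large constant $k$, and note that $D(p,p^a)\ge p^a$. \qed
\end{proof}

\subsection{Discussion}

\subsubsection{The Span in Deep Networks.}
The lattice attack also applies to the neurons of Theorem~\ref{thm:deep}, once their span is available.

\begin{proposition}\label{prop:deep}
In the setting of Section~\ref{sec:deep}, with probability $1-o(1)$, the set $\{\pm w_j:j\in\mathcal P\}$ can be computed from its span in time $2^{O(n)}$. The view determines the signs.
\end{proposition}

\begin{proof}
Let $B$ have rows $w_j$ for $j\in\mathcal P$. Given the earlier layers and $\mathcal P$, these rows are independent, and each is conditioned on an event of probability at least $1/3$. Theorem~\ref{thm:deep}(a) and Lemma~\ref{lem:primitive} show that they form a basis of the integer vectors in their span. Each has length at most $1.1s\sqrt n$ with high probability.

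Couple the $w_j$ to rounded vectors $sg_j$. With probability $1-o(1)$, the coupling succeeds and $\mathcal P=\{j:\langle g_j,\hat z_0\rangle\ge1/r\}$. The components of the $g_j$ orthogonal to $\hat z_0$ are independent of this last set. Those indexed by it form a standard Gaussian matrix with at most $n/2$ rows and $n-1$ columns. Its least singular value is at least $0.28\sqrt n$ with probability $1-o(1)$~\cite[Ch.~7]{Ver}.

Rounding changes $\|a^\top B\|$ by at most $n\|a\|$. Thus $\|a^\top B\|>1.2s\sqrt n$ whenever $\|a\|\ge5$. There are only polynomially many integer vectors with $2\le\|a\|^2<25$. Gaussian concentration and a union bound give the same inequality for all of them. Now (F5) returns the rows up to sign, and the condition $\langle w_j,\hat z_0\rangle>0$ fixes the signs. \qed
\end{proof}

We do not prove that queries reveal this span in a deep network. Our end-to-end attack, and hence the equivalence, is for one hidden layer.

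\subsubsection{Rounding to the Nearest Grid Point.}
By (F1), a network with $N$ weights from $\DG_s$ is within total variation distance $O(N/s)$ of one whose Gaussian weights are rounded to the nearest integer. Theorems~\ref{thm:shallow} and~\ref{thm:deep}(b) therefore hold for ordinary rounding, with $O(N/s)$ added to their probability thresholds.

\subsubsection{Approximate Extraction.}
Our hardness results concern individual neurons and their switches. They do not prevent an attacker from matching the network on almost all random inputs. They instead support the model produced by cross-layer extraction. In our settings, replacing the persistent neurons by linear ones changes the output only at switching inputs. Unless $\ZLIP$ is easy, an efficient user cannot find such an input, even adaptively.

\section{Conclusion}

For random one-hidden-layer networks with fixed-point weights, a positive bias and bounded inputs, persistent neurons can be recovered with polynomially many hard-label queries. In the parameter range of Corollary~\ref{cor:iff}, doing so in polynomial time is equivalent to solving $\ZLIP$ on polynomially bounded bases. The same lattice problem makes switches hard to find in sufficiently wide deep networks at initialization.

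All results are asymptotic and assume a uniform weight grid and exact evaluation. We have not extended the equivalence to deep networks. The argument for trained networks relies on rotation symmetry, so it does not cover coordinatewise optimizers such as Adam.

\end{document}
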